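# Root-t Approximation of the End of a Plateau: The Exact Trade-off between Overshoot and Heavy Tails

Claude

*Autonomous unpublished manuscript*

A function $r(x)=\rho(x-\theta)$, non-positive up to $\theta$ and positive beyond it, is observed with Gaussian white noise of intensity $\sigma^2$ at a point $X(t)$ chosen by an arbitrary sequential rule. Let $\rho$ be Lipschitz, have left derivative $0$ and right derivative $B>0$ at the origin, and lie between two positive multiples of $x$ for $x>0$. For $\kappa>0$ we prove that $\sqrt t\,(X(t)-\theta)$ can have, for all $\theta$, a limit $Z$ in distribution with $\mathsf E|Z|^\kappa<\infty$ and $\mathsf EZ_+^2\le m\sigma^2/B^2$ if and only if $m>1+\kappa$. Thus the rate $\sqrt t$ is attainable, but not with normal limits. Every slower rate is attainable with a normal limit. For monotone $\rho$ vanishing on the left we also find the exact constant in the logarithmic cost of overshooting $\theta$.

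## 1. INTRODUCTION

Let the observations be governed by the equation

$$\mathrm dY(t)=r(X(t))\,\mathrm dt+\sigma\,\mathrm d\zeta(t),\qquad Y(1)=0,\tag{1.1}$$

with a standard Wiener process $\zeta$. The experimenter chooses $X(t)$ and looks for the point $\theta$ at which $r$ turns from non-positive to positive. The typical case is $r(x)=B(x-\theta)_+$, where $\theta$ is the end of a plateau of roots.

Following Friedman [6], Sorour [13] studied the procedure

$$\mathrm dX(t)=-a(t)\,(\mathrm dY(t)-\delta(t)\,\mathrm dt),\qquad \delta(t)\to0.\tag{1.2}$$

He proved convergence with probability one, convergence in the mean square, and asymptotic normality of $t^{\alpha/2}(X(t)-\theta)$ for $1/2<\alpha<2/3$. The last two results require $r$ to be strictly negative just to the left of $\theta$, so they exclude the plateau. We ask how far they can be carried when the plateau is present and (1.2) is replaced by any procedure whatever.

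At a root with positive derivative the answer is classical. The discrete-time schemes of Lai and Robbins [8] are asymptotically normal and efficient, and their cumulative squared deviation from $\theta$ grows logarithmically. Anbar [1] approaches a root with only finitely many overshoots. Yu, Banerjee and Ritov [15] allow a vanishing derivative, but they still require a strict change of sign. For the end of a plateau with linear take-off, Mallik, Banerjee and Sen [10] obtain the rate $n^{-1/3}$ with non-sequential designs.

We show that the classical picture fails on a plateau, and we determine by how much. The lower bounds concern Lipschitz functions $r$. They hold for almost every $\theta$, even if the shape of $r$ is known.

1. For a monotone plateau, an error of order $t^{-1/2}$ in the $\kappa$-th mean requires $\mathsf E\int_1^t r(X(s))^2\,\mathrm ds\ge(1+\kappa-o(1))\,\sigma^2\log t$ (Theorem 4.1). In the mean square this is three times the classical cost.
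2. Let $r$ have one-sided derivatives $0$ and $B$ at $\theta$, and let $\sqrt t\,(X(t)-\theta)$ have a limit $Z$. If $m=B^2\sigma^{-2}\mathsf EZ_+^2$ and $\mathsf E\log(1+|Z|)$ are finite, then $\mathsf P(Z\le-u)\ge cu^{1-m}$ for large $u$. Replacing $X(t)$ by another estimate from the same data does not help (Theorem 5.1).
3. Both constants are sharp. They are approached by procedures which use only two linear bounds on $r$ to the right of $\theta$ (Theorem 6.1). Under these bounds asymptotic normality is possible at every rate slower than $\sqrt t$ (Theorem 6.2).

The closest earlier result in spirit is due to Fan and Glynn [5], who found a sharp trade-off between exploration and the tail of the regret in bandit problems. Like them we use a change of measure, as in [9]. Here the heavy tail appears in the limit law of the estimation error itself. The term $1$ in $1+\kappa$ comes from counting the possible false positions of $\theta$, as in Rissanen [11], and a similar sum of a search term and a reliability term occurs in Burnashev [3]. The passage to almost every $\theta$ in Section 5 follows Bahadur [2]. Our construction uses the idea, familiar from capacity per unit cost [14], that a costly signal should be sent rarely when a free one is available.

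## 2. ASSUMPTIONS AND NOTATION

We write $x_+=\max(x,0)$ and $x_-=(-x)_+$. The arrow $\Rightarrow$ denotes convergence in distribution, and $\|\cdot\|$ is the total variation norm. The letter $\Theta$ denotes a Borel subset of $\boldsymbol R$, and "almost every" refers to Lebesgue measure.

The following conventions are kept throughout.

(i) $r(x)=\rho(x-\theta)$, where $\rho$ is continuous, $\rho(x)\le0$ for $x\le0$, and $\rho(x)>0$ for $x>0$. The constant $\sigma>0$ is known.

(ii) $\mathfrak F_t$ is generated by $Y(s)$, $s\le t$, and by auxiliary random variables. These are independent of $\zeta$, and their law does not depend on $r$.

(iii) A *procedure* is an $(\mathfrak F_t)$-progressively measurable rule $X$ for which (1.1) has a solution, unique in law on each finite interval, for every $r$ considered. For fixed $\rho$ this law is denoted by $\mathsf P_\theta$. An *estimate* $\hat\theta(t)$ is any $\mathfrak F_t$-measurable variable, for instance $X(t)$.

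(iv) The *overshoot cost* is

$$W_\theta(t)=\mathsf E_\theta\int_1^t r(X(s))_+^2\,\mathrm ds .$$

(v) $H(\cdot\,\|\,\cdot)$ is the Kullback–Leibler divergence of two laws, or of the laws of two random variables. The divergence of $\mathsf P_\theta$ from $\mathsf P_{\theta'}$ on $\mathfrak F_t$ is $H_t(\theta,\theta')$.

## 3. CONDITIONS AND AUXILIARY RESULTS

Each theorem names those of the following conditions which it uses.

*Conditions on the shape $\rho$*

**P1:** $|\rho(x)-\rho(y)|\le L|x-y|$ for all $x,y$.

**P2:** $\rho$ is non-decreasing, and $\rho(x)=0$ for $x\le0$.

**P3:** $\rho(x)=Bx_++o(|x|)$ as $x\to0$, where $B>0$.

**P4:** $Kx\le\rho(x)\le Lx$ for $x>0$, where $0<K\le L$.

The function $Bx_+$ satisfies all four.

Under **P1** the drifts belonging to $\theta$ and $\theta'$ differ by a bounded quantity. Girsanov's theorem therefore gives

$$H_t(\theta,\theta')=\frac1{2\sigma^2}\,\mathsf E_\theta\int_1^t\big(\rho(X(s)-\theta)-\rho(X(s)-\theta')\big)^2\,\mathrm ds.\tag{3.1}$$

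In particular $\mathsf P_\theta$, restricted to $\mathfrak F_t$, is continuous in $\theta$ in total variation. This ensures the measurability in $\theta$ needed below.

If **P2** also holds and $\theta'>\theta$, the difference in (3.1) lies between $0$ and $\min\{\rho(X(s)-\theta),\,L(\theta'-\theta)\}$. Hence, for $1\le s\le t$ and $W_\theta(t)<\infty$,

$$2\sigma^2H_t(\theta,\theta')\le L^2(\theta'-\theta)^2(s-1)+W_\theta(t)-W_\theta(s).\tag{3.2}$$

We use the Donsker–Varadhan formula ([4], Lemma 1.4.3)

$$H(P\|Q)=\sup_\varphi\Big(\int\varphi\,\mathrm dP-\log\int e^\varphi\,\mathrm dQ\Big).\tag{3.3}$$

Here $\varphi$ runs over bounded measurable functions. For laws on $\boldsymbol R$, bounded continuous functions suffice. Restriction to an event $E$ and its complement gives

$$Q(E)\ge\exp\big(-(H(P\|Q)+\log2)/p\big)\qquad\text{if }P(E)\ge p>0.\tag{3.4}$$

We also need Harris' theorem in the form given in [7], Theorem 1.2.

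**Theorem 3.1.** Let $\Pi$ be a Markov kernel on $\boldsymbol R$. Let $\mathcal V\ge0$ be a finite measurable function with $\Pi\mathcal V\le\gamma\mathcal V+C$, where $0<\gamma<1$. Suppose that for each $M$ there are $p>0$ and a probability $\nu$ such that $\Pi(x,\cdot)\ge p\nu$ whenever $\mathcal V(x)\le M$. Then there are a probability $\pi$ and constants $C'$ and $\gamma'<1$ such that

$$\|\Pi^k(x,\cdot)-\pi\|\le C'\gamma'^{\,k}(1+\mathcal V(x))\qquad\text{for all }x,k.$$

Finally we describe a sequential test with a boundary of Robbins and Siegmund [12]. Let $a\ge2$ and $\eta(s)=\mu s+\beta(s)$, $s\ge0$, where $\beta$ is a standard Wiener process. The *test of level $a$* stops with the answer $+$ as soon as

$$\eta(s)\ge\sqrt{(s+1)(2a+\log(s+1))}.$$

If this does not happen by time $a^2$, it stops at that time with the answer $-$. Let $\tau$ be its duration and put $\bar a=2a+\log(1+a^2)$. Note that $\bar a\le\min(3a,\,2a+2\sqrt a)$.

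**Lemma 3.1.**

(a) If $\mu\le0$, then $\mathsf P(+)\le e^{-a}$.

(b) If $\mu\ge4/\sqrt a$, then $\mathsf P(-)\le\exp(-\mu^2a^2/8)$.

(c) If $\mu\ge0$, then $\mu^2\mathsf E\tau\le\bar a+\mu\sqrt{\bar a}$.

*Proof.* (a) The answer $+$ implies that the positive martingale $(s+1)^{-1/2}\exp(\beta(s)^2/(2s+2))$, which starts at $1$, reaches $e^a$. The maximal inequality gives the bound.

(b) At $s=a^2$ the boundary is at most $2a^{3/2}\le\mu a^2/2$. So the answer $-$ implies $\beta(a^2)\le-\mu a^2/2$.

(c) We have $\eta(\tau)\le\sqrt{\bar a(\tau+1)}$. Optional stopping and Jensen's inequality give $\mu\mathsf E\tau\le\sqrt{\bar a(\mathsf E\tau+1)}$. Thus $x=\mu^2\mathsf E\tau$ satisfies $x(x-\bar a)\le\bar a\mu^2$, which implies the assertion. ∎

## 4. THE COST OF CONVERGENCE IN THE MEAN

**Theorem 4.1.** Let **P1** and **P2** hold and let $\kappa>0$. Suppose that a procedure and an estimate satisfy $\mathsf E_\theta|\hat\theta(t)-\theta|^\kappa=O(t^{-\kappa/2})$ for each $\theta\in\Theta$. Then, for almost every $\theta\in\Theta$,

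$$\liminf_{t\to\infty}\frac{W_\theta(t)}{\log t}\ge(1+\kappa)\,\sigma^2 .\tag{4.1}$$

*Proof.* Since $W_\theta$ is non-decreasing, it suffices to consider $t=2^n$. Let $\Theta_k$ consist of those $\theta\in\Theta$ for which $\mathsf E_\theta|\hat\theta(t)-\theta|^\kappa\le kt^{-\kappa/2}$ at all such $t\ge k$. Fix $k$ and a rational $q$ such that $\Theta_k$ contains a point $\theta'>q$. The sets $\Theta_k\cap(-\infty,q)$ obtained in this way cover $\Theta$ up to a countable set, so we may work on one of them.

Let $0<m<1+\kappa$. Choose $M$ so that $p=1-kM^{-\kappa}>m/(1+\kappa)$, and put

$$G_t=\{\theta\in\Theta_k:\ \theta<q,\ W_\theta(t)\le m\sigma^2\log t\}.$$

Let $\theta\in G_t$ and $t\ge k$. The event $|\hat\theta(t)-\theta|\le M/\sqrt t$ has $\mathsf P_\theta$-probability at least $p$. By (3.2) with $s=1$ we have $H_t(\theta,\theta')\le\frac m2\log t$. Hence (3.4) gives

$$\mathsf P_{\theta'}\big(|\hat\theta(t)-\theta|\le M/\sqrt t\big)\ge2^{-1/p}\,t^{-m/(2p)}.$$

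Integrate this over $\theta\in G_t$. For large $t$, Fubini's theorem and Markov's inequality yield

$$2^{-1/p}t^{-m/(2p)}\,|G_t|\le\frac{2M}{\sqrt t}\,\mathsf P_{\theta'}\Big(|\hat\theta(t)-\theta'|\ge\frac{\theta'-q}2\Big)=O(t^{-(1+\kappa)/2}),$$

where $|G_t|$ is the Lebesgue measure of $G_t$. Since $m/p<1+\kappa$, the series $\sum_n|G_{2^n}|$ converges. By the Borel–Cantelli lemma almost every $\theta$ lies in only finitely many $G_{2^n}$. Letting $m$ increase to $1+\kappa$ along a sequence completes the proof. ∎

**Example 4.1.** Let $r(x)=B(x-\theta)_+$, and suppose that $\sup_{t\ge1}t\,\mathsf E_\theta(X(t)-\theta)^2<\infty$ for each $\theta$. Then, for almost every $\theta$,

$$\limsup_{t\to\infty}\,t\,\mathsf E_\theta(X(t)-\theta)_+^2\ge3\sigma^2/B^2 .$$

For the linear function $B(x-\theta)$, in contrast, the procedure $\mathrm dX=-(Bt)^{-1}\mathrm dY$ has $t\,\mathsf E(X(t)-\theta)^2\to\sigma^2/B^2$.

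## 5. THE TAILS OF THE LIMIT DISTRIBUTION

In this section we suppose that

$$\sqrt t\,(\hat\theta(t)-\theta)\Rightarrow T_\theta\quad\text{under }\mathsf P_\theta,\text{ for each }\theta\in\Theta.\tag{5.1}$$

No uniformity in $\theta$ and no convergence of moments is assumed. For $u>1$ put

$$I_\theta(t,u)=H_t(\theta,\theta+u/\sqrt t),\qquad \bar I_\theta(u)=\limsup_{n\to\infty}\frac1n\sum_{k=1}^nI_\theta(u^{2k},u).$$

**Lemma 5.1.** If **P1** and (5.1) hold, then for almost every $\theta\in\Theta$ and all rational $u>1$,

$$H(T_\theta\,\|\,T_\theta+u)\le\bar I_\theta(u).$$

*Proof.* We may assume that $\Theta$ is bounded. Fix $u$ and a bounded continuous function $\varphi$. Put $t_k=u^{2k}$, $e_k=u/\sqrt{t_k}$, and

$$F_k(\theta)=\log\mathsf E_\theta\exp\varphi\big(\sqrt{t_k}\,(\hat\theta(t_k)-\theta)+u\big),\qquad\theta\in\boldsymbol R.$$

By (3.3),

$$\mathsf E_\theta\,\varphi\big(\sqrt{t_k}\,(\hat\theta(t_k)-\theta)\big)\le I_\theta(t_k,u)+F_k(\theta+e_k).\tag{5.2}$$

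On $\Theta$ the functions $F_k$ converge boundedly to $F(\theta)=\log\mathsf E\exp\varphi(T_\theta+u)$. Put $F=0$ outside $\Theta$. Then

$$\int_\Theta|F_k(\theta+e_k)-F(\theta)|\,\mathrm d\theta\le\sup|\varphi|\cdot|\Theta\setminus(\Theta-e_k)|+\int_\Theta|F_k-F|\,\mathrm d\theta+\int|F(\theta+e_k)-F(\theta)|\,\mathrm d\theta .$$

The right-hand side tends to zero, by bounded convergence and the continuity of translation in $L^1$. Hence the arithmetic means of $F_k(\theta+e_k)$, $k\le n$, converge to $F$ in $L^1(\Theta)$. Along a subsequence of $n$ they converge almost everywhere. Averaging (5.2) and passing to the limit along this subsequence, we get

$$\mathsf E\varphi(T_\theta)\le\bar I_\theta(u)+\log\mathsf E\exp\varphi(T_\theta+u)\tag{5.3}$$

for almost every $\theta\in\Theta$.

One null set serves for all rational $u>1$ and all bounded continuous piecewise linear $\varphi$ with finitely many rational nodes and rational values at the nodes. Every bounded continuous function is a bounded pointwise limit of such functions, so (5.3) extends to it. The lemma now follows from (3.3). ∎

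**Theorem 5.1.** Let **P1** and (5.1) hold, together with one of the following assumptions.

(a) **P2** holds, and $m=m(\theta)=\limsup_{t\to\infty}W_\theta(t)/(\sigma^2\log t)$ is finite for each $\theta\in\Theta$.

(b) **P3** holds, and for each $\theta\in\Theta$ we have $\sqrt t\,(X(t)-\theta)\Rightarrow Z_\theta$ with $m=m(\theta)=B^2\sigma^{-2}\,\mathsf E(Z_\theta)_+^2$ finite.

Then, for almost every $\theta\in\Theta$, either $\mathsf E\log(1+|T_\theta|)=\infty$, or $m>1$ and

$$\liminf_{v\to\infty}\,v^{m-1}\,\mathsf P(T_\theta\le-v)>0.\tag{5.4}$$

For these $\theta$ and any $\kappa>0$, the relation $\mathsf E|T_\theta|^\kappa<\infty$ implies $m>1+\kappa$. In particular $T_\theta$ is neither normal nor degenerate.

*Proof.* We first show that

$$\bar I_\theta(u)\le m\log u+C,\qquad u>1,\tag{5.5}$$

with $C$ independent of $u$.

In case (a), apply (3.2) with $t=u^{2k}$ and $s=u^{2k-2}$. This gives

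$$2\sigma^2I_\theta(u^{2k},u)\le L^2+W_\theta(u^{2k})-W_\theta(u^{2k-2}).$$

Averaging over $k$ yields (5.5).

In case (b), write (3.1) as

$$2\sigma^2I_\theta(t,u)=\int_{1/t}^1\mathsf E_\theta\Big[t\big(\rho(X(vt)-\theta)-\rho(X(vt)-\theta-u/\sqrt t)\big)^2\Big]\,\mathrm dv .$$

The expression in square brackets is at most $L^2u^2$. By **P3**, $\sqrt t\,\rho(x/\sqrt t)\to Bx_+$ locally uniformly. So for fixed $v$ this expression converges in distribution to $B^2\min\{(Z_\theta)_+^2/v,\,u^2\}$. For $z>0$,

$$\int_0^1\min(z^2/v,u^2)\,\mathrm dv=\begin{cases}z^2(1+2\log(u/z)),&z\le u,\\ u^2,&z>u,\end{cases}$$

and both values are at most $z^2(1+2\log u)+1$. By bounded convergence,

$$\lim_{t\to\infty}I_\theta(t,u)\le m\log u+\frac m2+\frac{B^2}{2\sigma^2},$$

and (5.5) follows.

Now take $\theta$ outside the null set of Lemma 5.1, write $T=T_\theta$, and suppose that $\mathsf E\log(1+|T|)<\infty$. Put $\psi(z)=(1+|z|)^{-m-2}$. Apply (3.3) to $\varphi=\max(\log\psi,-j)$ and let $j\to\infty$. By Lemma 5.1 and (5.5),

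$$\mathsf E\psi(T+u)\ge\exp\big(\mathsf E\log\psi(T)-C\big)\,u^{-m}=c\,u^{-m},\qquad c>0 .$$

This holds for rational $u>1$, and by continuity for all $u>1$. Integrate over $u\in[2v,4v]$, where $v\ge1$. We have $\int\psi\le2$, and $T+u>v$ whenever $T>-v$. Therefore

$$2cv\,(4v)^{-m}\le2\,\mathsf P(T\le-v)+2v^{-m-1}.$$

This proves (5.4). Since $\mathsf P(T\le-v)\to0$, it also forces $m>1$. Finally, (5.4) implies $\mathsf ET_-^\kappa=\infty$ for every $\kappa\ge m-1$. ∎

**Remark 5.1.** Take $\hat\theta=X$ in case (b). Under **P1** and **P3**, no procedure makes $\sqrt t\,(X(t)-\theta)$ asymptotically normal on a set of $\theta$ of positive measure. Case (a) says that, on a monotone plateau, a logarithmic cost excludes asymptotic normality at this rate for every estimate, again outside a null set. This covers averages of $X$ and the maximum likelihood estimate.

## 6. THE SHARPNESS OF THE BOUNDS

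**Theorem 6.1.** Let $\kappa>0$, $m>1+\kappa$ and $0<K\le L$. There is a procedure, depending only on these numbers and on $\sigma$, with the following properties for every $\theta$ and every $\rho$ satisfying **P4**.

(a) $X(t)\to\theta$ with probability one, and $\sup_{t\ge1}t^{\kappa/2}\,\mathsf E|X(t)-\theta|^\kappa<\infty$.

(b) $\limsup_{t\to\infty}W_\theta(t)/\log t\le m\sigma^2$.

(c) If **P3** also holds, then $\sqrt t\,(X(t)-\theta)\Rightarrow Z$, where $\mathsf E|Z|^\kappa<\infty$ and $\mathsf EZ_+^2\le m\sigma^2/B^2$. The law of $Z$ depends on $r$ only through $B$.

Dividing $Y$ and $r$ by $\sigma$, we may take $\sigma=1$. The procedure works in stages and has one large parameter $N$. In a typical stage it scans the plateau from left to right, which is free, and pays for a single test to the right of $\theta$. This test costs about $2(1+\kappa)\log N$ and improves the accuracy by a factor of order $N$. The grid widens away from its centre, so that a stage of fixed length can also repair a large error.

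Until the end of the proof, $C$ denotes constants depending only on $\kappa,K,L$. We assume that $N$ is large in terms of these three numbers. For integers $j$ put

$$A=(1+\kappa)\log N,\qquad A_j=A+(1+\kappa)|j|/N,\qquad w_j=\cosh(j/N),$$

$$g(y)=N\sinh(y/N),\qquad S=\sum_jA_j^2/w_j^2\le CNA^2 .$$

*One stage.* A stage has a centre $c$ and a scale $h$, and it lasts for the time $S/h^2$. Draw a new variable $V$, uniform on $[0,1)$, and put $x_j=c+h\,g(j-V)$.

To *test $j$*, starting at a time $t'$, hold $X=x_j$ and apply the test of level $A_j$ to

$$\eta(s)=hw_j\big[Y(t'+s/(hw_j)^2)-Y(t')\big].$$

This is a standard Wiener process with drift $\mu_j=r(x_j)/(hw_j)$. If the test stops at $\tau_j$, it takes the real time $\tau_j/(hw_j)^2$ and adds $(\mu_j)_+^2\tau_j$ to $\int r(X)_+^2\,\mathrm dt$.

First test $0$.

- If the answer is $-$, test $1,2,\dots$ until the first answer $+$, and call its index $J$.
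- If the answer is $+$, test $-1,-2,\dots$ until the first answer $-$, and call its index $J-1$.

In both cases $J$ has the answer $+$ and $J-1$ has the answer $-$. By the definition of $S$, the tests fit into the stage. For the rest of the stage hold $X=x_{J-2}$. This point is the centre of the next stage.

Put

$$D=\frac{\theta-c}{Nh},\qquad z_j=\frac{x_j-\theta}h=g(j-V)-ND,\qquad R=\max(|z_{J-2}|,|z_J|),$$

and let $Q$ be the integral of $r(X)_+^2$ over the stage.

**Lemma 6.1.** Let **P4** hold and put $C_0=2^\kappa(4^\kappa+3)$. For all $c$ and $h$, the index $J$ is finite with probability one, and

$$\mathsf ER^\kappa\le C_0(1+|D|^\kappa),\tag{6.1}$$

$$\mathsf E\big[(1+z_{J-2}^2)\,1_{\{z_{J-2}>0\}}\big]\le3N^{-7},\tag{6.2}$$

$$\mathsf EQ\le2A+C\big(\sqrt A+\log(1+|D|)\big)+CN^3(1+D^2)\,1_{\{D<0\}}.\tag{6.3}$$

*Proof.* No index is tested twice. By the strong Markov property we may attach independent Wiener processes to all indices in advance. Then every index has an answer, whether or not it is tested, and the answers are independent given $V$.

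*The grid.* Define $y$ by $g(y)=ND$, and let $j^*$ be the least $j$ with $j-V>y$. Then $z_j>0$ exactly when $j\ge j^*$, and $f=j^*-V-y$ is uniform on $(0,1]$. The derivative $g'=\cosh(\cdot/N)$ changes by a factor of at most $2$ on any interval of length $3$, and $g'(y)=\sqrt{1+D^2}$. Hence

$$z_{j^*}\ge fw_{j^*}/2,\qquad z_j\ge w_j/2\quad(j>j^*),\qquad z_j\le4w_j\quad(j=j^*,\,j^*+1),\tag{6.4}$$

$$|z_j|\le4(1+|D|)\quad(j^*-2\le j\le j^*+1),\qquad |g(i-V)|\le Ne^{|j|/N}\quad(|i-j|\le2).\tag{6.5}$$

For $j\ge j^*$, **P4** and (6.5) give

$$Kz_j/w_j\le\mu_j\le Lz_j/w_j\le2LN(1+D_-).\tag{6.6}$$

*Wrong answers.* Condition on $V$. By Lemma 3.1(a),

$$\mathsf P(+\text{ at }j)\le e^{-A_j},\qquad j<j^*.\tag{6.7}$$

For $j>j^*$ we have $\mu_j\ge K/2\ge4/\sqrt{A_j}$ and $1+z_j^2\le5w_j^2\mu_j^2/K^2$. Use Lemma 3.1(b) together with the inequalities $\mu_j^2\exp(-\mu_j^2A_j^2/16)\le1$ and $w_j\le e^{A_j}$. For large $N$ this gives

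$$(1+z_j^2)\,\mathsf P(-\text{ at }j)\le5K^{-2}w_j^2\exp(-K^2A_j^2/64)\le e^{-8A_j},\qquad j>j^*.\tag{6.8}$$

Since $\sum_je^{-|j|/N}\le3N$, we have

$$\sum_je^{-A_j}\le3N^{-\kappa},\qquad\sum_je^{-8A_j}\le3N^{-7}.\tag{6.9}$$

Thus only finitely many answers are wrong, and $J$ is finite.

*Proof of (6.1).* If $J\in\{j^*,j^*+1\}$, then $R\le4(1+|D|)$. For any other $j$, (6.7) and (6.8) give $\mathsf P(J=j\mid V)\le e^{-A_j}$, because $A_j\le2A_{j-1}$. On $\{J=j\}$ we have $R\le Ne^{|j|/N}(1+|D|)$ by (6.5). Consequently

$$\mathsf ER^\kappa\le(1+|D|)^\kappa\Big(4^\kappa+N^{-1}\sum_je^{-|j|/N}\Big)\le C_0(1+|D|^\kappa).$$

*Proof of (6.2).* If $z_{J-2}>0$, then the index $J-1$ exceeds $j^*$ and has the answer $-$. Also $z_{J-2}<z_{J-1}$. It remains to sum (6.8) over $j$.

*Proof of (6.3).* The time spent at $x_{J-2}$ after the tests costs at most $L^2S(z_{J-2})_+^2$. By (6.2) its mean cost is at most $CA^2N^{-6}$. Tests with $j<j^*$ cost nothing.

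Let $j\ge j^*$. Given $V$, the event that $j$ is tested is independent of $\tau_j$. By Lemma 3.1(c) and (6.6),

$$q_j:=\mathsf E(\mu_j^2\tau_j\mid V)\le CNA_j(1+D_-).$$

An index $j>\max(0,j^*+1)$ is tested only after the answer $-$ at $j-1>j^*$. By (6.8), these indices contribute at most

$$CN(1+D_-)\sum_jA_je^{-8A_{j-1}}\le CN^{-5}(1+D_-).$$

The remaining indices satisfy $j^*\le j\le\max(0,j^*+1)$, and hence $|j|\le|y|+3$. Since $|y|\le N\log(1+2|D|)$, we can choose $\ell=C(1+\log(1+|D|))$ so that there are at most $N\ell$ of them and each has $A_j\le A+\ell$.

If $D<0$, they contribute at most

$$CN^2\ell\,(A+\ell)(1+|D|)\le CN^3(1+D^2).$$

If $D\ge0$, then $j^*\ge1$, and the remaining indices are just $j^*$ and $j^*+1$. For both, $\mu_j\le4L$ by (6.4). Lemma 3.1(c) then gives $q_j\le2(A+\ell)+C\sqrt{A+\ell}$. The index $j^*+1$ is tested only after the answer $-$ at $j^*$. As $\mu_{j^*}\ge Kf/2$, Lemma 3.1(b) bounds the probability of this answer by

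$$\mathsf P\big(f<8/(K\sqrt A)\big)+e^{-2A}\le C/\sqrt A .$$

The two indices therefore contribute at most

$$\big(2(A+\ell)+C\sqrt{A+\ell}\big)\big(1+C/\sqrt A\big)\le2A+C(\sqrt A+\ell).$$

Adding the contributions proves (6.3). ∎

*Proof of Theorem 6.1.* Put $\varepsilon=(2C_0)^{-1/\kappa}<1$ and $\Lambda=\varepsilon N>1$. Let $U$ be uniform on $[0,1)$, and define

$$t_n=\Lambda^{2(n+U)},\qquad s_0=S/(\Lambda^2-1),\qquad h_n=\sqrt{s_0/t_n},\qquad n\ge0.$$

Then $t_{n+1}-t_n=S/h_n^2$ and $h_{n+1}=h_n/\Lambda$. Hold $X=0$ on $[1,t_0)$. On $[t_n,t_{n+1})$ run a stage with scale $h_n$, the first centre being $0$. Denote the quantities of stage $n$ by $D_n,R_n,Q_n$.

We have $D_{n+1}=-\varepsilon z_{J-2}$, where $z_{J-2}$ belongs to stage $n$. Hence (6.1) gives

$$\mathsf E(|D_{n+1}|^\kappa\mid U,D_n)\le\tfrac12(1+|D_n|^\kappa),\qquad \mathsf E(|D_n|^\kappa\mid U)\le1+2^{-n}|D_0|^\kappa.\tag{6.10}$$

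Here $D_0=\theta/(Nh_0)$ is a bounded function of $U$.

(a) All points used in stage $n$ have indices between $\min(0,J-2)$ and $\max(0,J)$. Thus, throughout the stage,

$$|X(t)-\theta|\le h_n(2+N|D_n|+R_n),\qquad th_n^2\le\Lambda^2s_0 .$$

Given $U$, the stage containing $t$ is not random. So the moment bound follows from (6.1) and (6.10). The same estimates show that $\sum_n\sup_{t_n\le t<t_{n+1}}|X(t)-\theta|^\kappa$ has finite mean, which gives convergence with probability one.

(b) For $n\ge1$, (6.2) gives $\mathsf E[(1+D_n^2)1_{\{D_n<0\}}]\le3N^{-7}$. By (6.3) and (6.10), every $\mathsf EQ_n$ is finite and

$$\limsup_{n\to\infty}\mathsf EQ_n\le2A+C\sqrt A .$$

Stage $n$ begins before $t$ only if $n\le\log t/(2\log\Lambda)$. Therefore

$$\limsup_{t\to\infty}\frac{W_\theta(t)}{\log t}\le\frac{2(1+\kappa)\log N+C\sqrt{\log N}}{2\log(\varepsilon N)} .$$

The right-hand side tends to $1+\kappa$ as $N\to\infty$. We now fix $N$ so large that it is at most $m$.

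(c) Consider the rescaled path of stage $n$,

$$\xi_n(s)=\big(X(t_n+s/h_n^2)-\theta\big)/h_n,\qquad0\le s<S .$$

Given $U$ and $D_n=D$, the law of $(\xi_n,D_{n+1})$ depends on $\rho$ and $h_n$ only through the drifts $\mu_j=\rho(h_nz_j)/(h_nw_j)$. The shape $Bx_+$ satisfies **P4**, and its drifts $B(z_j)_+/w_j$ do not depend on the scale. Call the stage with these drifts the *limit stage*, and let $\Pi$ be its transition kernel for $D$.

We first compare the two stages for $|D|\le M$. By (6.1), the tested indices lie in a fixed finite set, except on an event of arbitrarily small probability. On this finite set the drifts converge to those of the limit stage by **P3**, uniformly in $D$, $V$ and $U$. Each test observes its Wiener process for a bounded time. Hence the conditional law of $(\xi_n,D_{n+1})$ converges in total variation to that of the limit stage, uniformly in $U$ and $|D|\le M$.

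Next we verify the assumptions of Theorem 3.1 for $\Pi$ and $\mathcal V(D)=|D|^\kappa$. The drift condition is the first inequality of (6.10). For the minorization, let $|D|\le M$. Consider the event that all $j\le j^*$ have the answer $-$ and all $j>j^*$ have the answer $+$. Given $V$, the conditions for $j\ne j^*$ hold with probability at least $1/2$, by (6.9). The independent answer $-$ at $j^*$ has probability bounded away from zero, because $\mu_{j^*}\le4L$ and $j^*$ takes only finitely many values. So the event has conditional probability at least some $p>0$, not depending on $D$ or $V$.

On this event $J=j^*+1$, and the next state is

$$\varepsilon\big(g(y)-g(y-(1-f))\big).$$

As a function of the uniform variable $1-f$, this vanishes at $0$ and has derivative between $\varepsilon$ and $2\varepsilon(1+M)$. Hence $\Pi(D,\cdot)$ dominates $p/(2\varepsilon(1+M))$ times Lebesgue measure on $(0,\varepsilon)$. Theorem 3.1 applies and provides a law $\pi$.

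Let $\nu_n$ be the law of $D_n$ given $U$. These laws are tight by (6.10), so the comparison above gives $\|\nu_{n+1}-\nu_n\Pi\|\to0$ uniformly in $U$. Moreover,

$$\|\nu_{n+k}-\pi\|\le\sum_{i=n}^{n+k-1}\|\nu_{i+1}-\nu_i\Pi\|+C'\gamma'^{\,k}\Big(1+\int|D|^\kappa\,\mathrm d\nu_n\Big).$$

Letting $n\to\infty$ and then $k\to\infty$, we obtain $\|\nu_n-\pi\|\to0$ uniformly in $U$. Therefore the law of $\xi_n$ given $U$ converges in total variation, uniformly in $U$, to the law of the path $\xi$ of the limit stage started from $\pi$.

For $t\ge\Lambda^2$ write $t=t_n\Lambda^{2\phi}$ with $0\le\phi<1$. Both $n$ and $\phi$ are functions of $U$. The variable $\phi$ is uniform, and $n\to\infty$ uniformly as $t\to\infty$. Consequently

$$\sqrt t\,(X(t)-\theta)=\sqrt{s_0}\,\Lambda^\phi\,\xi_n\big(s_0(\Lambda^{2\phi}-1)\big)\ \Rightarrow\ Z:=\sqrt{s_0}\,\Lambda^\phi\,\xi\big(s_0(\Lambda^{2\phi}-1)\big),$$

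where on the right $\phi$ is uniform and independent of $\xi$.

Part (a) and Fatou's lemma give $\mathsf E|Z|^\kappa<\infty$. By **P3**, $t\,r(X(t))_+^2\Rightarrow B^2Z_+^2$, so that $\liminf_t t\,\mathsf E\,r(X(t))_+^2\ge B^2\mathsf EZ_+^2$. Integrating with respect to $\mathrm dt/t$ and using (b), we get $B^2\mathsf EZ_+^2\le m$. ∎

**Corollary 6.1.** Let **P1**, **P3** and **P4** hold, and let $\kappa,m>0$. A procedure for which, at every $\theta$,

$$\sqrt t\,(X(t)-\theta)\Rightarrow Z_\theta,\qquad\mathsf E|Z_\theta|^\kappa<\infty,\qquad\mathsf E(Z_\theta)_+^2\le m\sigma^2/B^2,$$

exists if and only if $m>1+\kappa$.

*Proof.* Necessity follows from Theorem 5.1(b) with $\hat\theta=X$. Sufficiency is Theorem 6.1(c). ∎

Likewise, Theorem 6.1(a),(b) shows that under **P1**, **P2** and **P4** the constant in (4.1) cannot be increased.

It remains to show that the obstruction to normality is confined to the rate $\sqrt t$. An artificial randomization suffices for this.

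**Theorem 6.2.** Let $0<K\le L$, and let $b(t)>0$ be continuous with $b(t)\to0$ and $t\,b(t)^2\to\infty$. There is a procedure such that $(X(t)-\theta)/b(t)$ is asymptotically standard normal for every $\theta$ and every $\rho$ satisfying **P4**.

*Proof.* Let $\tilde X$ be a procedure of Theorem 6.1 with $\kappa=2$. Put

$$p_k=\min\Big\{1,\ \sup_{s\ge k}\,(s\,b(s)^2)^{-1/2}\Big\},$$

so that $p_k$ decreases to $0$. Select the intervals $[k,k+1)$, $k\ge1$, independently with probabilities $p_k$. Run $\tilde X$ on the selected intervals, stopping its clock between them. Let $n(t)$ be the number of selected intervals completed by time $t$. Outside the selected intervals put

$$X(t)=\tilde X(1+n(t))+b(t)\,G,$$

where $G$ is an independent standard normal variable.

The probability that $t$ lies in a selected interval tends to zero. We have $\mathsf En(t)\ge(t-2)p_{\lfloor t\rfloor}$, hence $b(t)^2\,\mathsf En(t)\to\infty$. Since $\operatorname{Var}n(t)\le\mathsf En(t)$, it follows that $b(t)^2n(t)\to\infty$ in probability. On its own clock $\tilde X$ is independent of the selection. Theorem 6.1(a) therefore gives $(\tilde X(1+n(t))-\theta)/b(t)\to0$ in probability, which completes the proof. ∎

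**Remark 6.1.** The sharp constants above concern the part of the error to the right of $\theta$. For $r(x)=B(x-\theta)_+$, Example 4.1 bounds the full mean square constant from below by $3\sigma^2/B^2$, and Theorem 6.1 shows that it can be finite. Its optimal value is not determined here.
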